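# Experiments Reveal Asymptotically at Most Half of a Random Agent's Hindsight Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is told what happened can rank the actions it might have taken. The Agent Causal Hierarchy theorem (Anonymous, 2026) says that experiments almost never determine all of these *hindsight* rankings. We determine how much is left open. Consider world models with a context, an action and an outcome, taking $m$, $k$ and $\ell$ values, in which action and outcome may be confounded. Fix $k,\ell\ge2$, and draw the agent's beliefs independently across contexts from a fixed bounded density with bounded support. We show that the rankings have entropy of order $m^2$, and we compute the leading constant with and without data. As $m\to\infty$, observations remove a vanishing share of this entropy. All experiments together remove a share of at most $1/(\ell(k-1))\le1/2$, and this bound is attained. A second result needs no prior. For large $m$, every set of experimental distributions that is uniformly non-degenerate admits exponentially many agents, any two of which reverse a ranking by a constant margin.

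## 1 Introduction

A physician who reviews her past cases forms many judgements. She may think that the patients who relapsed would have done better on another drug, and that those who recovered would not. Each group of cases raises a separate comparison. For an agent with world model $M$ and utility $\mathcal U$, the comparison on a factual event $\beta$ is

$$a\prec^\beta_M b\quad\textit{if and only if}\quad \mathbb E_{P_M}[\,\mathcal U(Y_a)\mid\beta\,]<\mathbb E_{P_M}[\,\mathcal U(Y_b)\mid\beta\,].$$

How much of this collection of judgements can be learned from experiments?

The Causal Hierarchy Theorem shows that counterfactual probabilities are almost never fixed by interventional ones (Bareinboim et al., 2022), although they can be bounded (Tian & Pearl, 2000; Bellot et al., 2025). Anonymous (2026) extends the impossibility to rankings: for binary utilities, almost every agent has an experimentally equivalent rival that differs from it on some comparison. In that proof, one model is indifferent between two actions and the other is not. This leaves open whether experiments settle all but a few borderline comparisons.

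We prove that they do not.

*For a random agent with many contexts, experiments supply asymptotically at most half of the information in its hindsight preferences.*

The statement concerns three-variable models, fixed numbers of actions and outcomes, and the priors of Assumption 1. Our upper and lower bounds agree in the leading constant, so they show exactly how far the hierarchy theorem can be strengthened in this setting. We also count the agents that disagree by a prescribed margin, and give an example in which no strict disagreement is possible.

## 2 Causality, Agents, and Hindsight

This section fixes the model and two measures of what data leave open. Throughout, $\log$ has base 2.

### 2.1 Causality

A world model is a structural causal model (Pearl, 2009) over a context $C$, an action $X$ and an outcome $Y$, in this causal order. They take $m$, $k\ge2$ and $\ell\ge2$ values, and any of them may be confounded. We write $Y_a$ for the outcome under $do(X=a)$.

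The *observational data* $\mathcal D_{\rm obs}$ consist of the distribution $P(C,X,Y)$. The *experimental data* $\mathcal D_{\rm int}$ consist of this distribution and the distributions under all interventions. We write $\mathcal D_\emptyset$ for no data, and $M\sim_iM'$ if two models have the same data $\mathcal D_i$.

### 2.2 Agents and their preferences

An agent is a world model together with a known, non-constant, real-valued utility of the outcome. We rescale the utility to $[0,1]$ and fix outcomes with $\mathcal U(y^-)=0$ and $\mathcal U(y^+)=1$. Agents that we compare always share their utility.

A *cell* is an event $\{C=c,X=x,Y=y\}$. Each context has $n:=k\ell$ cells.

**Definition 1** (Profile). The *margin* of action $a$ over action $b$ on a union of cells $\beta$ is
$$\Delta_{ab}(\beta):=\mathbb E\big[(\mathcal U(Y_a)-\mathcal U(Y_b))\,\mathbb 1_\beta\big].$$
The agent's *profile* $\Pi$ of hindsight preferences lists the signs of all margins.

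When $P(\beta)>0$, these signs are the ranking $\preceq^\beta_M$. Harm is the case in which $\beta$ says that a given action was taken and failed.

### 2.3 Measuring the failure of collapse

For a random agent, we measure the information missing from the data by the conditional entropy $H(\Pi\mid\mathcal D_i)$. For a fixed agent, we count rivals.

**Definition 2** (Opposed agents). Two agents are *$\varepsilon$-opposed* if some margin exceeds $\varepsilon$ for one and is below $-\varepsilon$ for the other. Given an agent, $\mathcal N_i(\varepsilon)$ is the largest number of pairwise $\varepsilon$-opposed agents that share its data $\mathcal D_i$.

Opposed agents rank two actions in opposite strict orders on an event to which each gives probability above $\varepsilon$. Each also sees a gap above $\varepsilon$ in conditional expected utility.

## 3 A Quantitative Agent Causal Hierarchy

We describe the results here and give the full statements in Appendix B. The numbers $k,\ell$ and the utility are fixed.

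**Assumption 1** (Random agent). Let $T_1,\dots,T_m$ be independent copies of a nonnegative vector $T$, indexed by tuples $(x,y_1,\dots,y_k)$, that has a bounded density and bounded support. The context is unconfounded, and
$$P(C=c,X=x,Y_1=y_1,\dots,Y_k=y_k)\ \propto\ T_c(x,y_1,\dots,y_k).$$

**Theorem 1** (Share revealed by data). *Under Assumption 1 there are explicit constants $\kappa_i>0$ such that $H(\Pi\mid\mathcal D_i)=(\kappa_i+o(1))m^2$ as $m\to\infty$. They satisfy $\kappa_{\rm obs}=\kappa_\emptyset$ and*
$$\frac1{k\ell}\ <\ 1-\frac{\kappa_{\rm int}}{\kappa_\emptyset}\ \le\ \frac1{\ell(k-1)}.$$
*For $k=2$, the upper bound is an equality for every such prior.*

The reason is that a typical profile pins down the margins of the cells, up to scale, to a number of binary digits proportional to $m$. Each context has $(k-1)k\ell$ linearly independent margins, and experiments impose only $k$ independent linear constraints on them.

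**Example 1.** Let $k=\ell=2$ and let $T$ be uniform on $[0,1]^8$. The profile has entropy $(16+o(1))m^2$, with or without the observational distribution. Given every experiment, $(8+o(1))m^2$ bits remain. □

Much of this entropy comes from very close comparisons. The next result shows that the same fraction appears when close comparisons are ignored. Call an agent *$\eta$-regular*, for $0<\eta\le1$, if for all $c,a,y$,
$$P(C=c,X=a,Y=y)\ge\frac\eta m,\qquad P(C=c,X\ne a,Y_a=y)\ge\frac\eta m,\qquad P(C=c)\le\frac1{\eta m}.$$
These conditions can be checked from $\mathcal D_{\rm int}$.

**Theorem 2** (Reversals with a margin). *Fix $\eta$, and let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(m)$. Uniformly over $\eta$-regular agents,*
$$\log\mathcal N_{\rm obs}(\varepsilon)\sim(k-1)k\ell\,m\log\tfrac1\varepsilon,\qquad\frac{\log\mathcal N_{\rm int}(\varepsilon)}{\log\mathcal N_{\rm obs}(\varepsilon)}\to1-\frac1{\ell(k-1)}.$$

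The full version of this theorem also covers constant margins and exponentially small ones.

**Corollary 1** (Many opposed agents). *For each $\eta$ there are $\varepsilon_0,c_0>0$ such that, for large $m$, every $\eta$-regular agent satisfies $\mathcal N_{\rm int}(\varepsilon_0)\ge2^m$ and $\mathcal N_{\rm int}(0)\ge2^{c_0m^2}$.*

Regularity cannot be replaced by "almost every agent", even to obtain a single strict reversal.

**Example 2.** Let $X,Y\in\{0,1\}$ and $\mathcal U(y)=y$, with any $m$. Put $\zeta=P(Y_1=0)+P(Y_0=1)$, and suppose that every cell with $X=Y$ has probability above $\zeta$. This is an open condition on experimental data. It holds when $Y\leftarrow X$ and $P(C,X)$ has full support.

Since $Y_1-Y_0=1-\mathbb 1_{\{Y_1=0\}}-\mathbb 1_{\{Y_0=1\}}$, we have $\Delta_{10}(\beta)\ge P(\beta)-\zeta$. The margin is therefore positive whenever $\beta$ contains a cell with $X=Y$. On any other event $Y_1\le Y_0$, so the margin is at most zero. Hence $\mathcal N_{\rm int}(0)=1$ on a nonempty open set of experimental data. □

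## 4 Discussion

**Evaluations.** Suppose an evaluator holds all experimental data on a random agent and may ask it arbitrary yes/no questions. With a fixed fraction fewer than $\kappa_{\rm int}m^2$ questions, the chance of recovering the profile tends to zero. With a fixed fraction more, it can be made to tend to one (Thm. 3). The successful strategy asks whether margins exceed given thresholds. We do not know whether comparisons of actions alone achieve the same constant.

**Impossibility results.** The closest quantitative work is Emadi (2026). It measures the bits needed to specify counterfactual probabilities given all interventions, and constructs families of binary models with a gap quadratic in the number of variables. There the missing bits describe hidden parent sets. Here there are three variables, only rankings are requested, and the bounds hold for typical agents or for all regular ones.

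**Threshold functions and subset sums.** For one pair of actions, the profile is a threshold function of $\beta$. There are $2^{(1+o(1))N^2}$ threshold functions of $N$ bits (Zuev, 1989), and this count was sharpened by Kahn et al. (1995) and Xie (2026). Those counts do not say how a prior distributes its mass among the functions, or how many are compatible with given data. For Theorem 1 we need to show that the signs of the subset sums of a random vector locate that vector (Prop. 1). The proof uses exponential tilting, together with Fourier and moment methods from random number partitioning (Borgs et al., 2001; 2009). The qualitative idea that fine enough comparisons fix numerical beliefs goes back at least to Savage (1972).

**Further assumptions.** Knowing that the action is unconfounded, or that responses are monotone, changes the set of rivals. Our formulas do not cover these cases, or models with mediators.

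## 5 Conclusion

For random agents with many contexts, the failure of preference collapse accounts for asymptotically at least half of the information in hindsight rankings. This share approaches one for large action or outcome sets. For regular agents with many contexts, the failure includes exponentially many strict disagreements of constant size.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

# A Relationship to the Agent Causal Hierarchy

Our setting is the basic case of Anonymous (2026, Assump. 2), except that the utility need not be binary. Theorem 3(b) of that paper gives two compatible profiles, separated by a tie against a strict order. Its Theorem 5 obtains strict reversals with high probability as the number of actions grows. Our Corollary 1 obtains them for every fixed $k\ge2$, given regularity and enough contexts.

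The counterfactual propositions of that paper may condition on events spanning several contexts, as ours do. They may also include an additional intervention, which ours do not. Its full counterfactual layer and the experimental data together determine our profile. Our lower bounds given experiments therefore apply to that full layer. The upper bounds, the shares and Example 2 concern hindsight preferences only.

# B Formal Setting and Statements

We write $K$ and $c_0$ for positive constants that may change from line to line. They never depend on $m$ or $\varepsilon$. "With high probability" means with probability tending to one as $m\to\infty$.

## B.1 Setting

We use response types (Balke & Pearl, 1994). The *table* of context $c$ is
$$t_c(x,y_1,\dots,y_k):=m\,P(C=c,X=x,Y_1=y_1,\dots,Y_k=y_k).$$
The type $(x,y_1,\dots,y_k)$ lies in the cell $(x,y_x)$ of its context. We use the following linear maps on tables.

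- $D_{\rm obs}t$ lists the total mass in each cell.
- $D_{\rm int}t$ also lists, for every $a,y$, the total mass of types with $y_a=y$. We put $D_\emptyset=0$.
- $W_{ab}t\in\mathbb R^n$ lists, for each cell, the sum of $t\cdot(\mathcal U(y_a)-\mathcal U(y_b))$ over its types.

For a vector $w$, write $w(\beta)=\sum_{j\in\beta}w_j$. If $w=(W_{ab}t_c)_c$, then $w(\beta)=m\Delta_{ab}(\beta)$.

The first lemma is a version of the re-pairing argument of Anonymous (2026, Lems. 1 and 3).

**Lemma 1** (Compatible tables). *Let $M$ have tables $t_c$, and let $i\in\{\rm obs,int\}$. Nonnegative vectors $t'_c$ are the tables of some $M'\sim_iM$ if and only if $D_it'_c=D_it_c$ for all $c$. For models with unconfounded context, $\mathcal D_i$ and $(D_it_c)_c$ determine each other.*

*Proof. Strategy.* We change each unit's responses in its natural context only.

The vectors $D_it_c$ can be read from $\mathcal D_i$, which proves necessity. Conversely, describe a unit by its natural context and by its responses $R_c=(X_c,Y_{c,1},\dots,Y_{c,k})$ to every context $c$. For units with natural context $c$, redraw $R_c$ from the law proportional to $t'_c$.

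For these units, an experiment that sets a different context never reads $R_c$. Any other experiment reads at most $(X_c,Y_{c,X_c})$ or a single $Y_{c,a}$. The laws of these are fixed by $D_{\rm int}t_c$, and the law of the first by $D_{\rm obs}t_c$. This proves sufficiency. If $C$ is unconfounded, setting it is the same as conditioning on it, which gives the last claim. □

**Lemma 2** (Ranks). *Let $F$ be a forest with $r$ edges on the set of actions. The rank of $(W_{ab})_{ab\in F}$ on $\ker D_i$ is $d^i_r$, where*
$$d^\emptyset_r=d^{\rm obs}_r=rn,\qquad d^{\rm int}_r=r(n-1)-\mathbb 1_{\{r=k-1\}}.$$

*Proof. Strategy.* We describe the directions that the data leave free and subtract those that change no margin.

Let $s_{aj}(t)$ be the sum of $t\cdot\mathcal U(y_a)$ over cell $j$, and let $x(j)$ be the action of that cell. Then $(W_{ab}t)_j=s_{aj}-s_{bj}$.

For $a\ne x(j)$, choose two types in cell $j$ that differ only in having $y_a=y^+$ or $y_a=y^-$. Let $z_{aj}$ be the indicator of the first minus that of the second. Then $s(z_{aj})$ is the unit vector at $(a,j)$. Moreover, $z_{aj}\in\ker D_{\rm obs}$ and $z_{aj}-z_{aj'}\in\ker D_{\rm int}$. It follows that
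$$s(\ker D_{\rm obs})=\{s:s_{x(j)j}=0\ \forall j\},\qquad s(\ker D_{\rm int})=\Big\{s:s_{x(j)j}=0\ \forall j,\ \sum_js_{aj}=0\ \forall a\Big\},$$
since the displayed constraints are also necessary. These spaces have dimensions $(k-1)n$ and $(k-1)n-k$.

The margins along $F$ vanish exactly when the rows of $s$ agree within each of the $k-r$ components of $F$. In the first space, a component with $q$ actions has $(k-q)\ell$ free entries in its common row. These sum to $(k-r-1)n$. In the second space, each component has one fewer free entry, unless $q=k$. Subtracting gives $d^{\rm obs}_r$ and $d^{\rm int}_r$. Finally, $d^{\rm obs}_r\le d^\emptyset_r\le rn$. □

Put $d_i:=d^i_{k-1}$, so that $d_{\rm obs}=(k-1)n$ and $d_{\rm int}=(k-1)n-k$. Margins add along paths, so $d_i$ is also the rank of $W:=(W_{ab})_{a<b}$ on $\ker D_i$.

## B.2 Statements

Under Assumption 1, give each pair of actions the weight
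$$h_{ab}:=\min_{\theta\in\mathbb R}\ \mathbb E\sum_{j=1}^n\log\big(1+e^{\theta(W_{ab}T)_j}\big).$$
Almost surely, $W_{ab}T$ is positive at the cell $(a,y^+)$ and negative at $(a,y^-)$. So the minimum is attained, and $0<h_{ab}=h_{ba}\le n$.

Let $e_1,\dots,e_{k-1}$ be the edges of a maximum-weight spanning tree on the actions, with weights $h_1\ge\dots\ge h_{k-1}$. Set $\kappa_i:=\sum_r(d^i_r-d^i_{r-1})h_r$, that is,
$$\kappa_\emptyset=\kappa_{\rm obs}=n\sum_rh_r,\qquad\kappa_{\rm int}=(n-1)\sum_rh_r-h_{k-1}.\tag{1}$$

**Theorem 3** (Share revealed by data, formal). *Under Assumption 1, fix $\gamma>0$ and $i\in\{\emptyset,{\rm obs},{\rm int}\}$, and give an observer $\mathcal D_i$.*

*(a) The observer can recover $\Pi$ with high probability from $(\kappa_i+\gamma)m^2$ yes/no questions.*

*(b) Any strategy with at most $(\kappa_i-\gamma)m^2$ yes/no questions, possibly adaptive and randomized, recovers $\Pi$ with probability $o(1)$.*

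*(c) $H(\Pi\mid\mathcal D_i)=(\kappa_i+o(1))m^2$.*

**Theorem 4** (Reversals with a margin, formal). *There is $K=K(k,\ell,\mathcal U,\eta)$ such that every $\eta$-regular agent satisfies*
$$d_imL-K(m+L^2)\ \le\ \log\mathcal N_i(\varepsilon)\ \le\ d_imL+Km$$
*for $i\in\{\rm obs,int\}$, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$.*

## B.3 Main-text results

*Proof of Thm. 1.* By Thm. 3(c) and (1), the limiting share is
$$1-\frac{\kappa_{\rm int}}{\kappa_\emptyset}=\frac1n\Big(1+\frac{h_{k-1}}{\sum_rh_r}\Big).$$
The last fraction lies in $(0,1/(k-1)]$ and equals one when $k=2$. □

If $\mathbb E\sum_j(W_{ab}T)_j=0$ for all pairs, as for a uniform $T$ on the unit cube, convexity puts the minimum at $\theta=0$. Then every $h_{ab}$ equals $n$. This gives Example 1 and shows that the upper bound is attained for all $k,\ell$.

*Proof of Thm. 2 and Cor. 1.* Apply Thm. 4. Its error terms are $o(mL)$ when $L\to\infty$ and $L=o(m)$, and $d_{\rm int}/d_{\rm obs}=1-1/(\ell(k-1))$. For the corollary, take $L$ first to be a large constant and then a small multiple of $m$. □

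# C The Preferences of a Random Agent

## C.1 Signs of subset sums

Let $\xi\in\mathbb R^n$, $n\ge2$, have a bounded density and bounded support. Suppose it has a positive coordinate with positive probability, and likewise a negative one. Put
$$\Psi(\theta)=\mathbb E\sum_j\log(1+e^{\theta\xi_j}),\qquad h=\min\Psi.$$
Let $w\in\mathbb R^N$, with $N=mn$, consist of $m$ independent *blocks* distributed as $\xi$. Unmarked norms are Euclidean.

**Proposition 1.** *Fix $0<\gamma<h$ and put $\delta=2^{-(h-\gamma)m}$. With high probability:*

*(a) $|w(\beta)|>2^{-(h+\gamma)m}$ for every nonempty $\beta\subseteq\{1,\dots,N\}$;*

*(b) every $w'$ whose subset sums have the same signs as those of $w$ satisfies $\operatorname{dist}(w,\mathbb Rw')\le m^2\delta$.*

*Proof. Strategy.* We weight the subsets so that sums near zero are typical. The subsets with sums just above zero and just below zero then have almost the same mean, and they spread in every direction transverse to $w$. A hyperplane that separates these two families must be almost orthogonal to $w$.

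*Step 1: weighting the subsets.* Partition $\mathbb R^n$ into cubes of side $\sigma$. Let $\bar\xi$ be the conditional mean of $\xi$ given its cube, and define $\Psi_\sigma$ from $\bar\xi$ as $\Psi$ is defined from $\xi$. We have $\Psi(\theta)\ge c_0|\theta|$ and $|\Psi_\sigma(\theta)-\Psi(\theta)|\le2n\sigma|\theta|$. So for small $\sigma$, the function $\Psi_\sigma$ has a minimizer $\theta$ bounded independently of $\sigma$, and $\min\Psi_\sigma\to h$ as $\sigma\to0$.

Let $\mathcal G$ record the cube of every block, and put $g=\mathbb E[w\mid\mathcal G]$. Let $\mu$ be the law of a random subset that contains each $j$ independently with probability $p_j=e^{\theta g_j}/(1+e^{\theta g_j})$. These probabilities are bounded away from 0 and 1, and
$$\mu(\beta)=e^{\theta g(\beta)}\Big/\prod_j(1+e^{\theta g_j}).$$
The family $\mathcal B=\{\beta:|g(\beta)|\le\sigma N+1\}$ contains every $\beta$ with $|w(\beta)|\le1$. Fix $\sigma$ small enough in terms of $\gamma$. By the law of large numbers, with high probability,
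$$2^{-(h+\gamma/2)m}\le\mu(\beta)\le2^{-(h-\gamma/2)m}\qquad\text{for all }\beta\in\mathcal B.\tag{2}$$
This event depends only on $\mathcal G$.

Given $\mathcal G$, the blocks are independent, and each has one of finitely many bounded densities. Hence $w(\beta)$ has conditional density at most $K$ for nonempty $\beta$. So does the pair $(w(\beta),w(\beta'))$ for distinct nonempty sets. Indeed, their indicator vectors have a $2\times2$ minor equal to $\pm1$. Fix all blocks not containing these two coordinates, replace the two coordinates by the two sums, and integrate out the boundedly many that remain.

By (2), $|\mathcal B|\le2^{(h+\gamma/2)m}$. A union bound over $\mathcal B$ proves (a).

*Step 2: low frequencies.* Put $q_j=p_j(1-p_j)$, $A=\sum p_jw_j$ and $S=\sum q_jw_j^2$. The blocks contribute i.i.d. bounded terms to $A$, with mean $\Psi'_\sigma(\theta)\ln2=0$. So with high probability,
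$$S\ge c_0m\qquad\text{and}\qquad A^2\le\tfrac12S\ln m.\tag{3}$$
Assume (3). For a small constant $\tau\in(0,1)$ and a real function $Q$ of subsets, define the real number
$$J(Q)=\frac1{2\pi}\int_{-\tau}^\tau\mathbb E_\mu\big[Q(\beta)e^{\mathrm isw(\beta)}\big]\,ds.$$
Taylor expansion gives
$$\phi(s):=\mathbb E_\mu e^{\mathrm isw(\beta)}=\exp\big(\mathrm isA-Ss^2/2+O(m|s|^3)\big).$$
Choose $\tau$ small enough that, on $[-\tau,\tau]$,
$$|\phi(s)|\le e^{-c_0ms^2},\qquad|\phi(s)-e^{\mathrm isA-Ss^2/2}|\le Km|s|^3e^{-c_0ms^2}.$$
Integrating and using (3),
$$J(1)=(2\pi S)^{-1/2}e^{-A^2/2S}+O(1/m)\ \ge\ c_0m^{-3/4}.$$

Now let $v$ be any real vector with $\sum q_jv_jw_j=0$. Independence under $\mu$ gives
$$\mathbb E_\mu\big[v(\beta)^2e^{\mathrm isw(\beta)}\big]=\phi(s)\Big[\Big(\sum v_jp_j(s)\Big)^2+\sum v_j^2p_j(s)(1-p_j(s))\Big],$$
where
$$p_j(s)=\frac{p_je^{\mathrm isw_j}}{1-p_j+p_je^{\mathrm isw_j}}=p_j+\mathrm isq_jw_j+O(s^2).$$
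The linear term cancels, so $\sum v_jp_j(s)=\sum v_jp_j+O(s^2\sqrt m\|v\|)$. The bracket therefore equals
$$G\big(1+O(|s|+\sqrt m\,s^2+ms^4)\big),\qquad G:=\Big(\sum v_jp_j\Big)^2+\sum q_jv_j^2\ge c_0\|v\|^2.$$
The error integrates against $|\phi|$ to $O(G/m)$. Hence, for all such $v$,
$$J\big(v(\cdot)^2\big)\ge c_0m^{-3/4}\|v\|^2.\tag{4}$$

*Step 3: high frequencies.* Let $\Lambda^+$ be the symmetric triangular probability density on $[0,\delta]$, and let $\Lambda^-(x)=\Lambda^+(-x)$. Define
$$F^\pm(Q)=\mathbb E_\mu\big[Q(\beta)\Lambda^\pm(w(\beta))\big].$$
We claim that with high probability,
$$|F^\pm(Q)-J(Q)|\le e^{-c_0m}\quad\text{for all }Q\in\{1,\ \mathbb 1_{\{j\in\beta\}},\ \mathbb 1_{\{j,j'\in\beta\}}\}.\tag{5}$$

Fix $Q$ and one kernel $\Lambda$. Its Fourier transform $\hat\Lambda$ is integrable, has modulus at most 1, and is $1+O(\delta)$ on $[-\tau,\tau]$. Put
$$\psi(x)=\frac1{2\pi}\int_{|s|>\tau}\hat\Lambda(s)e^{\mathrm isx}\,ds,\qquad R=\sum_\beta\mu(\beta)Q(\beta)\psi(w(\beta)).$$
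By Fourier inversion, $\psi$ is real, $|\psi|\le\Lambda+1$, and $F^\pm(Q)-J(Q)=R+O(\delta)$. Condition on a value of $\mathcal G$ satisfying (2). Then
$$\mathbb ER^2\le\sum_{\beta,\beta'}\mu(\beta)\mu(\beta')\,\big|\mathbb E\,\psi(w(\beta))\psi(w(\beta'))\big|.$$
Call a block *split* if $\beta$ contains exactly its first coordinate and $\beta'$ exactly its second. We bound three kinds of terms. The empty set causes no difficulty, because $\Lambda(0)=0$.

1. *Equal sets.* The density bound gives $\mathbb E\psi(w(\beta))^2\le K\delta^{-1}\mathbb 1_{\{\beta\in\mathcal B\}}+K$. By (2), these terms total at most $K2^{-\gamma m/2}+K\max_\beta\mu(\beta)$, which is exponentially small.

2. *Distinct sets with fewer than $c_0m$ split blocks.* The joint density bound makes each expectation at most $K$ in absolute value. Under $\mu\otimes\mu$, blocks are split independently, with probabilities bounded below. For small $c_0$, Chernoff's bound shows that these pairs have exponentially small total weight.

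3. *Sets with at least $c_0m$ split blocks.* The expectation equals
$$\frac1{4\pi^2}\iint_{|s|,|s'|>\tau}\hat\Lambda(s)\hat\Lambda(s')\prod_{c=1}^m\chi_c(s,s')\,ds\,ds',$$
where $\chi_c$ is the characteristic function of the contribution of block $c$ to the two sums. For a split block, $\chi_c$ is the characteristic function of one of finitely many bounded planar densities. It has bounded $L^2$ norm by Plancherel's theorem. It is continuous, has modulus below 1 away from the origin, and vanishes at infinity. So $|\chi_c|\le\omega$ on $|s|\ge\tau$, for a constant $\omega<1$. Apply Cauchy–Schwarz to two split blocks and the bound $\omega$ to the others. The integral is at most $K\omega^{c_0m-2}$ in absolute value.

Thus $\mathbb ER^2$ is exponentially small. Markov's inequality and a union bound over the $O(m^2)$ choices prove (5).

*Step 4: separation.* Assume (3) and (5), and let $w'$ have the same signs as $w$. Scale it so that $\|w'\|=1$. Write $w'=\lambda w+v$ with $\sum q_jv_jw_j=0$. Then $|\lambda|\le\|w\|/S\le1$ for large $m$.

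If $0<w(\beta)<\delta$, then $w'(\beta)>0$, so $v(\beta)\ge-\delta$. Similarly, $v(\beta)\le\delta$ if $-\delta<w(\beta)<0$. By (5), $F^\pm(1)\le K$, and
$$F^+(|v(\cdot)|)\le F^+(v(\cdot))+K\delta\le F^-(v(\cdot))+K\delta+2e^{-c_0m}\|v\|_1\le K\delta+2e^{-c_0m}\|v\|_1.$$
Combine this with (4), (5) and $|v(\beta)|\le\|v\|_1\le\sqrt N\|v\|$. We obtain
$$\big(c_0m^{-3/4}-Ne^{-c_0m}\big)\|v\|^2\le F^+\big(v(\cdot)^2\big)\le K\sqrt N\,\delta\|v\|+2Ne^{-c_0m}\|v\|^2.$$
Hence $\|v\|\le Km^{5/4}\delta$. The sine of the angle between $w$ and $w'$ is at most $\|v\|$, and $\|w\|\le K\sqrt m$. This proves (b). □

## C.2 Proof of Theorem 3

*Proof. Strategy.* We choose coordinates for the unknown margins along the spanning tree. By Prop. 1(a), about $h_rm$ digits of each coordinate on edge $e_r$ suffice. By Prop. 1(b), about that many are needed.

It is enough to prove the bounds with $K\gamma$ in place of $\gamma$, for small $\gamma$.

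A surjective linear image of $T$ has a bounded density and bounded support. Each $W_{ab}$ is surjective by Lem. 2, so Prop. 1 applies to $w^{ab}=(W_{ab}T_c)_c$ with $h=h_{ab}$. Call an agent *good* if the conclusions hold for all pairs, which happens with high probability. The tables are $t_c=T_c/Z$, where $Z=m^{-1}\sum_c\|T_c\|_1\le K$. So $\Pi$ lists the signs of the subset sums of the vectors $w^{ab}$.

Delete redundant rows of $D_i$. By Lem. 2 and successive extension of bases, we can choose a set $B_r$ of $n_r:=d^i_r-d^i_{r-1}$ rows of each $W_{e_r}$ with two properties:

- the rows of $D_i,B_1,\dots,B_{k-1}$ are linearly independent;
- for every $r$, the rows of $W_{e_1},\dots,W_{e_r}$ lie in the span of the rows of $D_i,B_1,\dots,B_r$.

*(a)* Each coordinate of $B_rt_c$ lies in $[-m,m]$. Locate it by bisection to within $2^{-(h_r+2\gamma)m}$. In total this takes $(\kappa_i+2\gamma d_i)m^2+O(m\log m)$ questions.

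Consider a pair $a,b$, and let $r$ be the largest index of an edge on the tree path between them. Then $h_r\ge h_{ab}$, since otherwise exchanging $e_r$ for $ab$ would give a heavier tree. The map $W_{ab}$ is a signed sum of the maps along this path. So the observer knows every subset sum of $(W_{ab}t_c)_c$ to within $Km2^{-(h_{ab}+2\gamma)m}$. For a good agent, every nonempty sum exceeds $2^{-(h_{ab}+\gamma)m}/K$ in absolute value. All signs are therefore recovered when $m$ is large.

*(b)* Give the observer $z=(D_iT_c)_c$, which determines $\mathcal D_i$ by Lem. 1. Put $\delta_r=m^22^{-(h_r-\gamma)m}$.

Fix a realizable profile $\pi$ and one agent that has it. By Prop. 1(b), every good agent with profile $\pi$ has $w^{e_r}$ within $\delta_r$ of a fixed segment of length $K\sqrt m$. The vector $(B_rT_c)_c$ consists of $mn_r$ coordinates of $w^{e_r}$. It therefore lies in a fixed union of $2^{O(m)}$ cubes of side $4\delta_r$. Taking all $r$ together, these vectors lie in a set that depends only on $\pi$ and has volume at most
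$$2^{O(m)}\prod_r(4\delta_r)^{mn_r}=2^{-(\kappa_i-\gamma d_i)m^2+O(m\log m)}.$$

By linear independence of the rows, $z$ and these vectors have joint density at most $K^m$. Also, $z$ ranges over a set of volume at most $K^m$. So for any measurable choice of lists $\mathcal L(z)$ of at most $2^q$ profiles,
$$\Pr[\Pi\in\mathcal L(z)]\le\Pr[\text{not good}]+2^{\,q-(\kappa_i-\gamma d_i)m^2+O(m\log m)}.\tag{6}$$
Once its random choices are fixed, a strategy with $q$ questions has at most $2^q$ outputs for each $z$. This proves (b).

*(c)* Apply (6) with $q=(\kappa_i-2\gamma d_i)m^2$ to the list of profiles whose probability given $\mathcal D_i$ is at least $2^{-q}$. With high probability the true profile is outside this list, so $H(\Pi\mid\mathcal D_i)\ge(1-o(1))q$.

For the upper bound, $p$ hyperplanes in $\mathbb R^N$ produce at most $\sum_{j\le N}2^j\binom pj\le(2p+1)^N$ sign vectors. Taking $p\le2^N$ for each pair of actions shows that there are $2^{O(m^2)}$ profiles. Part (a) and Fano's inequality give $H(\Pi\mid\mathcal D_i)\le(\kappa_i+2\gamma d_i+o(1))m^2$. Let $\gamma\to0$. □

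# D Opposed Agents with the Same Data

This appendix proves Thm. 4. Fix an $\eta$-regular agent and $i\in\{\rm obs,int\}$.

**Overview.** We reserve $O(L)$ contexts whose cells can cancel any small margin. With their help, two agents whose other margins differ enough, and not merely by a scale factor, must be opposed. A volume argument then counts such agents.

## D.1 Reserved contexts

Define
$$t^0_c(x,y_1,\dots,y_k)=m\,P(C=c,X=x,Y=y_x)\prod_{a\ne x}P(Y_a=y_a\mid C=c,X\ne a).$$
Summing over types shows that $D_{\rm int}t^0_c$ agrees with the agent's data. By regularity, all entries of $t^0_c$ are at least $2\rho:=\eta^{2k-1}$.

Call $t_c$ *admissible* if $t_c-t^0_c\in\ker D_i$ and $\|t_c-t_c^0\|_\infty\le\rho$. By Lem. 1, any choice of admissible tables is realized by an agent with the given data. For an admissible table and $a\ne b$,
$$\|W_{ab}t_c\|_1\le mP(c)\le1/\eta,\qquad(W_{ab}t_c)_{(a,y^+)}\ge\rho,\qquad(W_{ab}t_c)_{(a,y^-)}\le-\rho.\tag{7}$$
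For a fixed pair $a,b$, we call the coordinates of $W_{ab}t_c$ the *weights* of the cells.

**Lemma 3** (Cancellation). *One can fix admissible tables in $O(L)$ contexts, provided that many exist, with the following property. For each pair $a<b$, every number in $[-1/\eta,1/\eta]$ is within $\varepsilon$ of the total weight of some set of cells in these contexts.*

*Proof. Strategy.* We build disjoint sets of cells with prescribed weights, and combine them like the weights of a balance.

Fix the pair and take a group of $\lceil4/(\eta\rho)\rceil$ contexts with tables $t^0_c$. Go through them in order. Select the cell $(a,y^-)$ if the running total of selected weights is nonnegative, and $(a,y^+)$ otherwise.

By (7), the totals stay in $[-1/\eta,1/\eta]$. Two of them, counting the initial zero, are therefore within $\rho/2$ of each other. The cells selected between these two form a nonempty set, with at most one cell per context, whose weight lies in $[-\rho/2,\rho/2]$.

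In one context of this set, add a multiple of $z_{b,(a,y^+)}-z_{b,(a,y^-)}$ from the proof of Lem. 2. This vector lies in $\ker D_{\rm int}$, has entries in $\{0,\pm1\}$, and changes the weight of the selected cell by $\pm1$. So an admissible change gives the set any prescribed weight in $[-\rho/2,\rho/2]$.

Using disjoint groups, produce $\lceil2/(\eta\rho)\rceil$ sets of each weight $\pm\rho/2$, and one set of weight $\rho2^{-j}$ for each $2\le j\le\lceil L\rceil+1$. Binary expansion gives the required approximations. Use separate contexts for each pair. □

Call the remaining $m'$ contexts *free*, and suppose that $m'\ge m/2$.

**Lemma 4** (Separation). *Take two agents with admissible tables that use the reserved tables of Lem. 3 and are not $\varepsilon$-opposed. Fix $a<b$, let $w,w'$ be their weights on the free cells, and let $\beta^+$ consist of the free cells $(c,a,y^+)$. If $|w(\beta^+)-w'(\beta^+)|\le m\varepsilon$, then $\|w-w'\|_1\le Km\varepsilon$.*

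*Proof. Strategy.* The two agents must nearly agree wherever their average margin is near zero. Duality then makes their weights nearly proportional.

Put $v=w-w'$ and $\bar w=(w+w')/2$. Suppose that a set $\beta$ of free cells has $|\bar w(\beta)|\le1/\eta$. By adding reserved cells, we obtain an event whose two weights are $e\pm v(\beta)/2$, with $|e|\le\varepsilon$. Since the agents are not opposed,
$$|v(\beta)|\le4m\varepsilon.\tag{8}$$
By (7), this applies in particular to single cells.

Consider the polytope $\{f\in[0,1]^{m'n}:\langle\bar w,f\rangle=0\}$. Each vertex has at most one fractional coordinate. So (8) applies to the set of its coordinates equal to one, and also to the fractional coordinate. Thus $|\langle v,f\rangle|\le8m\varepsilon$ on the whole polytope. Linear programming duality gives real $\lambda,\lambda'$ with
$$\sum_j(v_j-\lambda\bar w_j)_+\le8m\varepsilon,\qquad\sum_j(\lambda'\bar w_j-v_j)_+\le8m\varepsilon.$$

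Adding these gives $\sum_j((\lambda'-\lambda)\bar w_j)_+\le16m\varepsilon$. By (7), the positive and negative parts of $\bar w$ each have mass at least $\rho m/2$. Hence $|\lambda-\lambda'|\le32\varepsilon/\rho$. As $\|\bar w\|_1\le m$, we get $\|v-\lambda\bar w\|_1\le Km\varepsilon$.

Finally, $\bar w(\beta^+)\ge\rho m/2$ and $|v(\beta^+)|\le m\varepsilon$. So $|\lambda|\le K\varepsilon$, and the claim follows. □

## D.2 Proof of Theorem 4

*Proof. Strategy.* Both bounds compare volumes in the $\ell_1$ norm.

*Upper bound.* By Lems. 1 and 2, the vectors $(Wt_c)_c$ of compatible agents lie in an affine space of dimension $md_i$. They lie within distance $k^2m$ of any one of them. The vectors of $\varepsilon$-opposed agents are more than $2m\varepsilon$ apart. Comparing volumes of balls gives $\mathcal N_i(\varepsilon)\le(1+k^2/\varepsilon)^{md_i}$.

*Lower bound.* If Lem. 3 needs more than $m/2$ contexts, then $m=O(L)$, and the bound is trivial for large $K$. Otherwise fix the reserved tables, so that $m'=m-O(L)\ge m/2$.

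Choose a linear map $E:\mathbb R^{d_i}\to\ker D_i$ such that $WE$ is injective. Then $\|WEu\|_1\ge c_0\|u\|_1$ for all $u$. For a small constant $s>0$, the table $t^0_c+Eu_c$ is admissible for every $u_c\in[0,s]^{d_i}$. Each point of $[0,s]^{m'd_i}$ thus defines a compatible agent.

Take a maximal set of such points with pairwise distances above $K_1m\varepsilon$, where $K_1$ is a large constant. The balls of that radius about these points cover the cube. So the number of points is at least
$$\frac{s^{m'd_i}\,(m'd_i)!}{(2K_1m\varepsilon)^{m'd_i}}\ \ge\ (c_0/\varepsilon)^{m'd_i}.$$

For each pair of actions, sort the values $w(\beta^+)\in[0,m]$ into intervals of length $m\varepsilon$. Keep the largest class of points that share an interval for every pair. This loses a factor of at most $(2/\varepsilon)^{k^2}$.

If $K_1$ is large enough, any two remaining points violate the conclusion of Lem. 4 for some pair of actions. Their agents are therefore $\varepsilon$-opposed. Hence
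$$\log\mathcal N_i(\varepsilon)\ \ge\ m'd_i(L-K)-k^2(L+1)\ \ge\ d_imL-K(m+L^2).\qquad\square$$
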